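# APPROXIMATION IN PROBABILITY OF FINITE POPULATION STATISTICS BY U-STATISTICS

Claude

*Autonomous unpublished manuscript*

We ask when a real symmetric statistic of a simple random sample is close in probability to a U-statistic of degree $k$. Its distance from such statistics, measured by a truncated second moment, is shown to be equivalent to the truncated second moment of one difference of order $k+1$, formed by exchanging large blocks of observations. The constants depend on $k$ only, and neither the moments nor the sampling fraction are restricted. We deduce a necessary and sufficient condition for asymptotic linearity, a truncated form of the remainder bound of Bloznelis and Götze, and a central limit theorem without moment conditions. The equivalence also holds for independent observations from an atomless law.

*AMS 2020 subject classifications.* Primary 62E20; secondary 60E15, 60F05.

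*Key words and phrases.* Hoeffding decomposition, sampling without replacement, asymptotic linearity, Whitney inequality, low-degree testing.

**1. Introduction.** Since Hoeffding (1948) and Hájek (1968), the usual way to study a nonlinear statistic has been to replace it by a U-statistic of low degree. The error is controlled by mean squares of differences [Efron and Stein (1981), van Zwet (1984), Bousquet and Houdré (2019)]. For $n$ units drawn without replacement from $N$, Bloznelis and Götze (2001), henceforth BG, bounded the remainder after $k$ terms of Hoeffding's decomposition by the mean square of a difference of order $k+1$. Their bound holds for every sampling fraction.

Limit theorems need only a remainder that is small *in probability*, and for this purpose mean square conditions are far from necessary. Changing a statistic on a single sample can violate them, and can move its projection arbitrarily far. Can one tell, from the distribution of a difference alone, whether *some* U-statistic of degree $k$ is close to the statistic in probability?

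We show that one can, provided that blocks are exchanged instead of single observations. Consider $k=1$ and $\min\{n,N-n\}\to\infty$. Choose at random two disjoint blocks in the sample and two outside it, each of size $\lfloor\min\{n,N-n\}/4\rfloor$. Evaluate the statistic with neither, either and both sampled blocks replaced. The statistic is asymptotically linear if and only if the alternating sum of these four values tends to zero in probability. Theorem 1 gives a two-sided inequality of this kind for every degree and every finite population.

The inequality resembles Whitney's (1957) theorem on polynomial approximation, with constants that do not depend on the dimension. The closest earlier results come from property testing. There one assumes that a difference vanishes *exactly* with high probability, and concludes that the function *equals* a polynomial at most points. See David, Dinur, Goldenberg, Kindler and Shinkar (2017) for degree one, Bafna, Srinivasan and Sudan (2020) for the cube, and Amireddy, Behera, Srinivasan, Sudan and Willumsgaard (2026) for subsets of fixed size. Such theorems say nothing about a statistic whose differences are small but never zero. Kalton and Roberts (1983) allow small errors in degree one, but no exceptional sets. The product test of Harrow and Montanaro (2013) is a multiplicative analogue for degree one on product spaces. Theorem 1 allows both small errors and exceptional samples, in every degree. The mean square bound and an exact test for real functions are its two limiting cases.

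We first prove the inequality for statistics already known to be close to a U-statistic. Such a step occurs in Bhattacharyya, Kopparty, Schoenebeck, Sudan and Zuckerman (2010). It uses the hypercontractive inequality of Keevash, Lifshitz, Long and Minzer (2024); Kaufman and Minzer (2022) applied inequalities of this type to testing. We then remove the assumption by rescaling the statistic, a continuity argument in the manner of Uhlenbeck (1982).

Section 2 states the inequality and Section 3 gives applications. The inequality is proved in the Appendix.

**2. Block differences.** Label the units $1,\dots,N$, and let $(X_1,\dots,X_N)$ be a uniform random permutation of them. A symmetric statistic $T$ is any real function of the sample $S=\{X_1,\dots,X_n\}$. Write $n_*=\min\{n,N-n\}$ and $X_i'=X_{n+i}$.

For $B\subset\{1,\dots,n_*\}$, let $\tau_B$ exchange $X_i$ with $X_i'$ for all $i\in B$, and put $D^B=1-\tau_B$. These operators commute. Given disjoint sets $B_1,\dots,B_r$ of size $d$, define
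$$\mathbb D_r^{(d)}T=D^{B_1}\cdots D^{B_r}T .$$
The law of this variable does not depend on the choice of the sets. The difference used in BG is $\mathbb D_r=\mathbb D_r^{(1)}$.

Let $\mathscr U_k$ be the linear span of the indicators $\mathbb I\{A\subset S\}$ with $|A|\le k$. For $k\le n$ this is the space of all U-statistics of degree $k$. It is annihilated by $\mathbb D^{(d)}_{k+1}$, since $k$ units cannot meet $k+1$ disjoint exchanges.

In Hoeffding's decomposition $T=U_0+\dots+U_{n_*}$, the sum $U_0+\dots+U_k$ is the orthogonal projection on $\mathscr U_k$. Denote the remainder by $R_k$. With $[x]_i=x(x-1)\cdots(x-i+1)$, we have
$$\mathbf E(\mathbb D_iU_j)^2=2^i\,\frac{[j]_i[N-j+1]_i}{[n]_i[N-n]_i}\,\mathbf EU_j^2,\qquad i\le n_*,\tag{2.1}$$
$$\mathbf E\big(\mathbf E(U_j|X_1,\dots,X_i)\big)^2=\frac{[i]_j[N-n]_j}{[n]_j[N-i]_j}\,\mathbf EU_j^2,\qquad i\le n\le N/2.\tag{2.2}$$
The first identity appears in the proof of Lemma 2 of BG. The second follows from their formulas (2.4), (2.6) and (A.3).

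Put $\phi(x)=\min\{x^2,1\}$. Then $Z\to0$ in probability if and only if $\mathbf E\phi(Z)\to0$, and
$$\phi(x_1+\dots+x_m)\le m\big(\phi(x_1)+\dots+\phi(x_m)\big).\tag{2.3}$$
Our measure of distance is
$$\rho_k(T)=\min_{V\in\mathscr U_k}\mathbf E\phi(T-V).$$
The minimum is attained, because
$$\rho_k(T)=\min_{\mathscr G}\Big(\mathbf P\{S\notin\mathscr G\}+\min_{V\in\mathscr U_k}\mathbf E(T-V)^2\,\mathbb I\{S\in\mathscr G\}\Big),\tag{2.4}$$
where $\mathscr G$ runs over the finitely many families of samples. Finally, put
$$d_*=\max\{1,\lfloor n_*/(2k+2)\rfloor\}.$$

**THEOREM 1.** *For every $k\ge0$ there is a constant $C_k$ with the following property. If $n_*\ge k+1$ and $1\le d\le d_*$, then every symmetric statistic $T$ satisfies*
$$4^{-k-1}\,\mathbf E\phi\big(\mathbb D^{(d)}_{k+1}T\big)\le\rho_k(T)\le C_k\Big(\frac{n_*}{d}\Big)^{k+1}\mathbf E\phi\big(\mathbb D^{(d)}_{k+1}T\big).\tag{2.5}$$
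*In particular, since $n_*/d_*\le4(k+1)$, the quantities $\rho_k(T)$ and $\mathbf E\phi(\mathbb D^{(d_*)}_{k+1}T)$ agree up to factors depending only on $k$. For each $d$, the factor $(n_*/d)^{k+1}$ is of the best possible order.*

The proof of Theorem 1 is in the Appendix. It gives no useful numerical value for $C_k$.

Apply (2.5) to $T/x$ and write $\mathbb D=\mathbb D^{(d)}_{k+1}T$. For every $x>0$ we obtain $V\in\mathscr U_k$ such that
$$\mathbf P\{|T-V|>x\}\le C_k\Big(\frac{n_*}d\Big)^{k+1}\Big(\mathbf P\{|\mathbb D|>x\}+x^{-2}\,\mathbf E\,\mathbb D^2\,\mathbb I\{|\mathbb D|\le x\}\Big).$$
The statistic $V$ may depend on $x$.

By (2.4), $x^2\rho_k(T/x)=\mathbf ER_k^2$ for large $x$. Thus the case $d=1$ contains Theorem 1 of BG, apart from its constant. At the other extreme, $\rho_k(T/x)\to\min_V\mathbf P\{T\ne V\}$ as $x\to0$. Hence this minimum is equivalent to $\mathbf P\{\mathbb D^{(d_*)}_{k+1}T\neq0\}$, a statement of the kind known in property testing.

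Hoeffding's projection cannot in general serve as $V$. If $T=K\,\mathbb I\{S=S_0\}$, then $\rho_1(T)\le\binom Nn^{-1}$ for all $K$. The projection on $\mathscr U_1$, however, is $K$ times a nonzero affine function of $|S\cap S_0|$.

**3. Applications.** In the first two applications we consider a sequence of populations and statistics, whose index we suppress.

*Stochastic expansions.* Theorem 1, applied to $T/a$, immediately gives the following criterion. The case $k=1$ characterizes asymptotic linearity.

**PROPOSITION 1.** *Fix $k$, assume $n_*\ge k+1$, and let $a>0$ be any sequence of norming constants. There exist $V\in\mathscr U_k$ with $T=V+o_P(a)$ if and only if $\mathbb D^{(d_*)}_{k+1}T=o_P(a)$. A sufficient condition is*
$$n_*^{k+1}\,\mathbf E\phi(\mathbb D_{k+1}T/a)\to0 .$$

*Asymptotic normality.* Proposition 3 of BG assumes that $n_*^2\mathbf E(\mathbb D_2T)^2\to0$, together with a Lindeberg condition on the projection. The next result involves probabilities only.

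**PROPOSITION 2.** *Let $n_*\to\infty$ and $d=\lfloor n_*/4\rfloor$. Assume that $\mathbb D_2^{(d)}T\to0$ in probability and that $n_*\mathbf P\{|\mathbb D_1T|>\varepsilon\}\to0$ for every $\varepsilon>0$. Then, for suitable sequences $\mu$ and $s\ge0$, the Lévy distance between the law of $T$ and $N(\mu,s^2)$ tends to zero.*

PROOF. Passing to the complementary sample if necessary, assume $n\le N/2$. By Theorem 1,
$$T=\sum_{a\in S}y_a+g,\qquad\delta:=\mathbf E\phi(g)\to0 .$$
Put $u_a=\mathbf E(\phi(g)|a\in S)$. By (2.2), $n\mathbf E(u_{X_1}-\delta)^2\le\mathbf{Var}\,\phi(g)\le\delta$.

Fix $0<\varepsilon<1$ and condition on $X_1=a$, $X_1'=b$. Then
$$y_a-y_b=\mathbb D_1T-g+\tau_{\{1\}}g.$$
Since $\mathbf P\{b\notin S|a\in S\}\ge1/2$, the last two terms exceed $\varepsilon$ in absolute value with probabilities at most $2u_a/\varepsilon^2$ and $2u_b/\varepsilon^2$. Suppose that $|y_a-y_b|>3\varepsilon$ and $u_a,u_b\le\varepsilon^2/8$. Then $|\mathbb D_1T|>\varepsilon$ with conditional probability at least $1/2$. Therefore
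$$n\mathbf P\{|y_{X_1}-y_{X_1'}|>3\varepsilon\}\le2n\mathbf P\{|\mathbb D_1T|>\varepsilon\}+2n\mathbf P\{u_{X_1}>\varepsilon^2/8\}\to0 .$$

Let $c$ be a median of $y_1,\dots,y_N$. It follows that $n\mathbf P\{|y_{X_1}-c|>\varepsilon'\}\to0$ for some sequence $\varepsilon'\to0$. Replace by $c$ every $y_a$ with $|y_a-c|>\varepsilon'$. This changes the sample sum with probability tending to zero.

Let $\mu$ and $s^2$ be the mean and variance of the new sum. Its centered summands are bounded by $2\varepsilon'$. Along subsequences on which $s$ stays away from zero they are uniformly $o(s)$, so the sum is asymptotically normal by Erdős and Rényi (1959). Along subsequences on which $s\to0$, Chebyshev's inequality suffices. □

*Independent observations.* Since $C_k$ does not depend on $N$, we may let $N\to\infty$.

**PROPOSITION 3.** *Let $X_1,\dots,X_n,X_1',\dots,X_n'$ be independent, with a common atomless law on a standard Borel space, and let $n\ge k+1$. Then (2.5) holds with $n_*=n$ for every measurable symmetric $T=t(X_1,\dots,X_n)$. Here $\rho_k$ is the infimum over U-statistics of degree $k$ with measurable kernels.*

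PROOF. The lower bound is proved as in Theorem 1. For the upper bound we may take the law to be uniform on $[0,1]$. Divide this interval into $N=2^m$ equal cells. Choose symmetric functions $t_N$ of the cell indices which converge to $t$ in measure.

The $2n$ indices are distinct with probability tending to one, and on this event they form a simple random sample. Apply Theorem 1 to $t_N$, extend the resulting kernel by zero to tied indices, and let $m\to\infty$. The errors tend to zero because $\phi$ is bounded and Lipschitz. □

## APPENDIX

Passing to the complementary sample, as in the duality of BG, preserves $\mathscr U_k$ and the laws of all differences. We therefore assume $n\le N/2$. Put $r=k+1$ and fix $0<\theta\le1/(r+1)$.

It is convenient to make the blocks random. Independently of each other and of the permutation, give each index $i\le n$ one of the labels $1,\dots,r$, each with probability $\theta$, or else the label $0$. Every label then has probability at least $\theta$. Let $B_l$ be the set of indices labelled $l$. For a statistic $f$, put
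$$\Delta_rf=D^{B_1}\cdots D^{B_r}f=\sum_{I\subset\{1,\dots,r\}}(-1)^{|I|}f(S_I),\qquad\Omega_r(f)=\mathbf E\phi(\Delta_rf).$$
Here $S_I$ is the sample after the exchanges in the blocks $B_l$, $l\in I$. Each $S_I$ is a simple random sample.

**THEOREM 2.** *For all $0\le n\le N/2$ and all $f$, we have $\rho_k(f)\le C(k,\theta)\,\Omega_{k+1}(f)$.*

The proof is by induction on $k$, with $\theta$ fixed. The case $k=-1$ is trivial if we put $\mathscr U_{-1}=\{0\}$ and $\Delta_0f=f$. The case $n\le k$ is trivial too, since then $f\in\mathscr U_k$.

We need four lemmas. Let $\mathscr M$ be the $\sigma$-field generated by the unordered pairs $\{X_i,X_i'\}$, $i\le n$. Given $\mathscr M$, the orientations of these pairs are independent and uniform, so a statistic becomes a function on $\{-1,1\}^n$.

The Hoeffding spaces are inequivalent irreducible representations of the symmetric group [see Diaconis (1988)]. Hence a quadratic form that is invariant under relabelling of the units has no cross terms between different components $U_j$. We use this fact in Lemmas 1 and 3.

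**LEMMA 1.** *For every $f$ and every nonempty $I$,*
$$\mathbf ER_k(f)^2\le(2\theta)^{-r}\,\mathbf E(\Delta_rf)^2,\tag{A.1}$$
$$\mathbf Ef(S)f(S_I)\le\sum_j\lambda_j\mathbf EU_j(f)^2,\tag{A.2}$$
*where $\lambda_0=1$ and $\lambda_j=\min\{1,(1-2\theta)^{j/4}+8/j\}$ for $j\ge1$.*

PROOF. It suffices to take $f=U_j$ with $\mathbf Ef^2=1$. Let $\hat f(W)$, $W\subset\{1,\dots,n\}$, be its Walsh coefficients given $\mathscr M$. Define a random integer $L\le j$ by
$$\mathbf P\{L=l\}=\mathbf E\sum_{|W|=l}\hat f(W)^2.$$
By symmetry, $\mathbf E(\mathbb D_if)^2=4^i\mathbf E[L]_i/[n]_i$. Thus (2.1) gives
$$\mathbf E[L]_i=2^{-i}[j]_i\frac{[N-j+1]_i}{[N-n]_i}\ge2^{-i}[j]_i.\tag{A.3}$$
In particular, $\mathbf P\{L\ge r\}\ge2^{-r}$ if $j\ge r$.

The operator $\Delta_r$ multiplies the character of $W$ by $2^r$ when all the numbers $|W\cap B_l|$ are odd, and by zero otherwise. If $|W|\ge r$, the first event has probability at least $\theta^r$. Indeed, whatever the other labels are, a suitable labelling of $r$ fixed elements of $W$ produces it. This proves (A.1).

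For (A.2) we may assume $j\ge2$. By (A.3), $\mathbf EL\ge j/2$ and
$$\frac{\mathbf E[L]_2}{(\mathbf EL)^2}=\frac{j-1}j\cdot\frac{N-j}{N-j+1}\cdot\frac{N-n}{N-n-1}\le1,$$
because $j\le N-n$. Hence $\mathbf{Var}\,L\le\mathbf EL$, and $\mathbf P\{L\le j/4\}\le8/j$. It remains to note that
$$\mathbf Ef(S)f(S_I)=\mathbf E(1-2|I|\theta)^L,\qquad\big|1-2|I|\theta\big|\le1-2\theta.\qquad\square$$

For a statistic $w$ with values in $[0,1]$ and a set $A$ of at most $n$ units, write
$$w_A=\mathbf E(w|A\subset S).$$
The next two lemmas concern these averages. We prove them by passing to independent inclusions.

Let $J$ contain each unit independently with probability $\pi=n/(2N)\le1/4$. Put $F(J)=w_J$ if $|J|\le n$, and $F(J)=0$ otherwise. Given its size, $J\cup A$ is a uniform superset of $A$. Therefore $\mathbf EF(J\cup A)=w_A\mathbf P\{|J\cup A|\le n\}$. Markov's inequality gives $\mathbf P\{|J|\le3n/4\}\ge1/3$, whence
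$$\mathbf EF(J\cup A)\le w_A,\qquad\mathbf EF(J\cup A)\ge w_A/3\quad\text{if }|A|\le n/4.\tag{A.4}$$
With $\xi_a=\mathbb I\{a\in J\}$, we have the orthogonal expansion
$$F=\sum_Ac_A\prod_{a\in A}(\xi_a-\pi),\qquad\sum_Ac_A^2\big(\pi(1-\pi)\big)^{|A|}=\mathbf EF^2\le\mathbf Ew.\tag{A.5}$$

**LEMMA 2.** *For every integer $h\ge1$ and every $\beta>0$,*
$$\mathbf P\{w_A>\beta\text{ for some }A\subset S\text{ with }|A|\le h\}\le C(h,\beta)\,\mathbf Ew.$$

PROOF. If $n<4h$, Markov's inequality and a union bound give $2^n\mathbf Ew/\beta$. Let $n\ge4h$. By (A.5),
$$\mathbf EF(J\cup A)=\sum_{A'\subset A}(1-\pi)^{|A'|}c_{A'}.$$
In view of (A.4), a set $A$ with $|A|\le h$ and $w_A>\beta$ has a subset $A'$ with $|c_{A'}|>2^{-h}\beta/3$. Moreover,
$$\mathbf P\{A'\subset S\}\le(2\pi)^{|A'|}\le3^h\big(\pi(1-\pi)\big)^{|A'|}.$$
Summing over all such $A'$ and using (A.5), we obtain the bound $9\cdot12^h\beta^{-2}\mathbf Ew$. □

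Put $\partial_aH(J)=H(J\cup\{a\})-H(J\setminus\{a\})$ and $\partial_A=\prod_{a\in A}\partial_a$. We use the following inequality of Keevash, Lifshitz, Long and Minzer (2024). If $\pi\le1/2$ and $H$ is a polynomial of degree at most $h$ in the variables $\xi_a$, then
$$\mathbf EH^4\le C(h)\,\mathbf EH^2\max_{0\le|A|\le h}\mathbf E(\partial_AH)^2.\tag{A.6}$$
This is their hypercontractive inequality for global functions, applied to the preimage of $H$ under the noise operator.

**LEMMA 3.** *For every $\eta>0$ there are $h$ and $0<\gamma<1$, depending only on $\eta$ and $\theta$, with the following property. If a family $\mathscr E$ of samples satisfies $\mathbf P\{S\in\mathscr E|A\subset S\}\le\gamma$ whenever $|A|\le\min\{h,n\}$, then for every nonempty $I$,*
$$\mathbf P\{S\in\mathscr E,\ S_I\in\mathscr E\}\le\eta\,\mathbf P\{S\in\mathscr E\}.$$

PROOF. Let $w$ be the indicator of $\mathscr E$. Choose $j_0$ such that $\lambda_j\le\eta/2$ for $j>j_0$. By (A.2), it suffices to show that
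$$\Sigma:=\sum_{j\le j_0}\mathbf EU_j(w)^2\le\tfrac12\eta\,\mathbf Ew.$$
We shall take $h\ge\max\{64,32j_0\}$. If $n\le h$, the hypothesis with $|A|=n$ shows that $\mathscr E$ is empty. So assume $n>h$.

Form $J'$ by retaining each element of $J$ independently with probability $1/4$, and put $G=\mathbf E(F|J')$. Given $J'$, the other units belong to $J$ independently, with a common probability at most $\pi$. As in (A.4), $G\ge w_{J'}/3$ when $|J'|\le n/4$.

By Chebyshev's inequality, $n/16\le|J'|\le n/4$ with probability at least $1/2$. For $n/16\le i\le n/4$ and $j\le j_0$, the ratio in (2.2) is at least $32^{-j}4^{-j}$. Hence
$$\Sigma\le18\cdot128^{j_0}\,\mathbf EG^2.\tag{A.7}$$

Let $H$ be the part of the expansion (A.5) with $|A|\le h$. The squared correlation between $\xi_a$ and $\mathbb I\{a\in J'\}$ is at most $1/4$. By independence over the units,
$$\mathbf EG^2\le\mathbf EH^2+4^{-h}\mathbf Ew.\tag{A.8}$$

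For $|A|\le h$, the function $\partial_AH$ is an orthogonal projection of $\partial_AF$. Since $0\le F\le1$, (A.4) gives
$$\mathbf E(\partial_AH)^2\le2^h\sum_{A'\subset A}\mathbf E(F|J\cap A=A')\le4^h(1-\pi)^{-h}\gamma\le6^h\gamma.$$
By Hölder's inequality and (A.6),
$$\mathbf EH^2=\mathbf EFH\le(\mathbf Ew)^{3/4}\big(C(h)6^h\gamma\,\mathbf EH^2\big)^{1/4}.$$
That is, $\mathbf EH^2\le(C(h)6^h\gamma)^{1/3}\mathbf Ew$. Insert this in (A.8) and (A.7). Choose first $h$ large and then $\gamma$ small. □

The last lemma shows that the residual of a best approximation cannot concentrate on a few units unless its differences do so too. This is what lets us treat small sampling fractions.

Let $V$ attain $\rho_k(f)$, and put
$$g=f-V,\qquad u=\phi(g),\qquad Z=\mathbf E(\phi(\Delta_rg)|\mathscr M),\qquad w=\mathbf E(Z|S).\tag{A.9}$$
Then $\mathbf Eu=\rho_k(f)$. Since $\Delta_rg=\Delta_rf$, we also have $\mathbf Ew=\Omega_r(f)$.

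**LEMMA 4.** *Assume that Theorem 2 holds for degrees less than $k$. Then, for $|A|\le\min\{h,n\}$,*
$$u_A\le K_1\Big(\rho_k(f)+\frac nN+\max_{A'\subset A}w_{A'}\Big),\qquad K_1=K_1(k,\theta,h).$$

PROOF. In this proof $C$ denotes constants depending on $k$, $\theta$ and $h$. Since $u_\varnothing=\rho_k(f)$, it suffices, by induction on $j=|A|$, to show that for $j\ge1$,
$$u_A\le C\Big(\frac nN+w_A+\sum_{A'\subsetneq A}u_{A'}\Big).\tag{A.10}$$
This is trivial if $n/N\ge1/(2h)$, so assume the contrary.

Condition throughout on $(X_1,\dots,X_j)$ being a fixed ordering of $A$. Write $A^*=(X_1',\dots,X_j')$ and $m=\min\{j,r\}$. Given $A^*$, the variable
$$g^*=D^{\{1\}}\cdots D^{\{m\}}g$$
is a symmetric statistic of a simple random sample of $n-j$ units from the remaining $N-2j$. Put $B_l^-=B_l\setminus\{1,\dots,j\}$. In the smaller population,
$$\Omega_{r-m}(g^*)=\mathbf E\big(\phi(D^{\{1\}}\cdots D^{\{m\}}D^{B^-_{m+1}}\cdots D^{B^-_r}g)\,\big|\,A^*\big).$$
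For $l\le m$, substitute the identity
$$D^{\{l\}}=D^{B_l^-\cup\{l\}}-\tau_{\{l\}}D^{B_l^-}.$$
This produces $2^m$ terms. Up to sign, each is $\Delta_rg$ with the labels and orientations of the first $j$ pairs prescribed. Given $\mathscr M$ alone, each prescription has probability at least $(\theta/2)^j$. Thus the conditional mean of $\phi$ of each term is at most $(2/\theta)^jZ$.

The variable $Z$ does not depend on the order of the pairs, so its mean under our conditioning is $w_A$. Using (2.3) and averaging over $A^*$, we get
$$\mathbf E\,\Omega_{r-m}(g^*)\le Cw_A.$$
By Theorem 2 for degree $k-m$, there are polynomials $Q=Q_{A^*}$, of degree at most $k-m$ in the inclusion indicators of the remaining units, such that
$$\mathbf E\phi(g^*-Q)\le Cw_A.\tag{A.11}$$

If $j\ge r$, then $Q=0$. Otherwise $m=j$. In both cases $\mathbb I\{A\subset S\}Q\in\mathscr U_k$ for each fixed $A^*$, and subtracting this statistic from $g$ cannot decrease $\mathbf E\phi(g)$. Hence $u_A$ is at most the average of $\phi(g-Q)$ over all samples containing $A$. A proportion at most $jn/N$ of these samples meet $A^*$. Therefore
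$$u_A\le jn/N+\mathbf E\big(\phi(g-Q)|A^*\big).\tag{A.12}$$

Finally,
$$g-Q=(g^*-Q)-\sum_{\varnothing\ne I\subset\{1,\dots,m\}}(-1)^{|I|}\tau_Ig.$$
After averaging over $A^*$, the sample $\tau_IS$ is uniform among the samples that intersect $A$ in a certain proper subset $A'$. These make up a proportion at least $1-hn/N\ge1/2$ of the samples containing $A'$. So $\mathbf E\phi(\tau_Ig)\le2u_{A'}$. Now (A.10) follows from (A.11), (A.12) and (2.3). □

PROOF OF THEOREM 2. Assume the result for smaller degrees. Use the notation (A.9), and write
$$\delta=\rho_k(f),\qquad\Omega=\Omega_r(f),\qquad\kappa=\mathbf P\{|g|>1\}.$$
We first find $\delta_0>0$ and $K_2$, depending only on $k$ and $\theta$, such that
$$\delta\le\delta_0\quad\text{implies}\quad\delta\le K_2\Omega.\tag{A.13}$$

Put $\tilde g=g\,\mathbb I\{|g|\le1\}$, and let $\tilde V$ be its orthogonal projection on $\mathscr U_k$. By (A.1),
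$$\delta\le\mathbf E\phi(g-\tilde V)\le\kappa+(2\theta)^{-r}\mathbf E(\Delta_r\tilde g)^2.$$
We have $|\Delta_r\tilde g|\le2^r$, and $\Delta_r\tilde g=\Delta_rg$ except with probability at most $2^r\kappa$. Hence $\mathbf E(\Delta_r\tilde g)^2\le4^r(\Omega+2^r\kappa)$, and
$$\delta\le K_0(\Omega+\kappa),\qquad K_0=K_0(k,\theta).\tag{A.14}$$

It remains to bound $\kappa$. Put $a=2^{-r-1}$ and $\eta=a^2/(2^{r+1}K_0)$. Take $h$ and $\gamma$ from Lemma 3, and then $K_1\ge1$ from Lemma 4. Set
$$\beta=\frac{\gamma a^2}{3K_1},\qquad\delta_0=\beta(\beta/3)^h,$$
and suppose that $\delta\le\delta_0$.

Let $\mathscr H$ be the family of samples containing a set $A$ with $|A|\le h$ and $w_A>\beta$. Let $\mathscr E$ be the family of samples outside $\mathscr H$ on which $|g|>a$. Lemma 2 and Markov's inequality give
$$\mathbf P\{S\in\mathscr H\}\le C(h,\beta)\Omega,\qquad\mathbf P\{S\in\mathscr E\}\le\delta/a^2.$$

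We check that $\mathscr E$ satisfies the hypothesis of Lemma 3. Let $|A|\le\min\{h,n\}$. If $w_{A'}>\beta$ for some $A'\subset A$, then no sample in $\mathscr E$ contains $A$. Otherwise there are two cases. If $n/N\le\beta$, Lemma 4 gives $u_A\le3K_1\beta=\gamma a^2$. If $n/N>\beta$, then
$$\mathbf P\{A\subset S\}=\binom n{|A|}\Big/\binom N{|A|}\ge\Big(\frac n{3N}\Big)^{|A|}\ge(\beta/3)^h,$$
so $u_A\le\delta(3/\beta)^h\le\gamma a^2$. In both cases $\mathbf P\{S\in\mathscr E|A\subset S\}\le u_A/a^2\le\gamma$.

If $|g(S)|>1$ and $|g(S_I)|\le a$ for every nonempty $I$, then $|\Delta_rg|>1/2$. Thus, on the event $|g(S)|>1$, at least one of three things happens: $|\Delta_rg|>1/2$; one of the $2^r$ samples $S_I$ lies in $\mathscr H$; or $S$ and some $S_I$ with $I\ne\varnothing$ both lie in $\mathscr E$. By Lemma 3,
$$\kappa\le4\Omega+2^rC(h,\beta)\Omega+2^r\eta\,\delta/a^2.$$
The last term equals $\delta/(2K_0)$. Substitution in (A.14) proves (A.13).

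Now suppose that $\rho_k(f)>\delta_0$. Since $\mathscr U_k$ is a linear space and $\phi(2x)\le4\phi(x)$, we have $\rho_k(2sf)\le4\rho_k(sf)$. Moreover, $\rho_k(sf)\to0$ as $s\to0$. Hence some $s=2^{-i}<1$ satisfies
$$\delta_0/4<\rho_k(sf)\le\delta_0.$$
Apply (A.13) to $sf$. Because $\phi(sx)\le\phi(x)$, we get
$$\delta_0/4<K_2\Omega_r(sf)\le K_2\Omega_r(f).$$
Therefore $\rho_k(f)\le1\le4K_2\delta_0^{-1}\Omega_r(f)$. □

PROOF OF THEOREM 1. For $V\in\mathscr U_k$, the variable $\mathbb D_r^{(d)}T=\mathbb D_r^{(d)}(T-V)$ is a signed sum of $2^r$ variables, each distributed as $T-V$. The lower bound follows from (2.3).

For the upper bound, use Theorem 2 with $\theta=1/(r+1)$. It suffices to bound $\mathbf E\phi(D^{B_1}\cdots D^{B_r}T)$ for arbitrary fixed disjoint blocks.

Put $\psi(x)=1-e^{-x^2}$, so that $\phi/2\le\psi\le\phi$. The Gaussian kernel is positive definite. Hence $\psi(x-y)=\|\Psi(x)-\Psi(y)\|^2$ for some map $\Psi$ into a Hilbert space. For a Hilbert-valued function on a discrete cube, the mean squared increment along a main diagonal is at most the sum of the mean squared increments along the coordinates [Enflo (1969)]. This is immediate from the Walsh expansion.

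Exchanges preserve the law of the permutation. Consequently, if $B$ is the disjoint union of sets $B^i$, every function $Y$ of the permutation satisfies
$$\mathbf E\psi(D^BY)\le\sum_i\mathbf E\psi(D^{B^i}Y).\tag{A.15}$$
Split each $B_l$ into at most $2n/d$ parts of size at most $d$, and apply (A.15) to one block after another. We obtain
$$\mathbf E\phi(D^{B_1}\cdots D^{B_r}T)\le2(2n/d)^r\max\mathbf E\phi(D^{\tilde B_1}\cdots D^{\tilde B_r}T),$$
where the maximum is over disjoint nonempty blocks of size at most $d$. If $d=1$, this proves (2.5).

If $d>1$, then $2rd\le n\le N-n$. Let $A_l\subset S$ and $A_l'$ be the two sets of units exchanged by $\tilde B_l$. There is room to choose at random sets $E_l\subset S$ of size $d-|A_l|$, and sets $G_l$ of size $d$ outside $S$, with all these sets disjoint.

The passage from $A_l\cup E_l$ to $A_l'\cup E_l$ can be made in two steps through $G_l$. Each step exchanges two disjoint sets of size $d$. Hence $D^{\tilde B_1}\cdots D^{\tilde B_r}T$ is a sum of $2^r$ variables, each distributed as $\mathbb D_r^{(d)}T$. By (2.3), the maximum is at most $4^r\mathbf E\phi(\mathbb D_r^{(d)}T)$. This proves (2.5).

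To see that the order is optimal, take $T=\varepsilon U_r$, where $\mathbf EU_r^2=1$. For small $\varepsilon$, (2.4) gives $\rho_k(T)=\varepsilon^2$. Inequality (A.15) also holds with $x^2$ in place of $\psi$. Together with (2.1), it yields
$$\mathbf E\phi(\mathbb D_r^{(d)}T)\le\varepsilon^2d^r\,\mathbf E(\mathbb D_rU_r)^2\le C(k)\,\varepsilon^2(d/n)^r.\qquad\square$$
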